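# Pointwise inconsistency of Bayesian regression with squared exponential and related smooth Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Summary.** Gaussian process regression can be consistent in integrated squared error and yet diverge at a point, even with a correct likelihood and a uniform design. This paper proves that this happens for every fixed, infinitely differentiable prior with a radially non-increasing spectral density. For a random design with a continuous positive density on a convex body, the posterior mean at any interior point is almost surely unbounded for a generic continuous response function, while the posterior variance tends to 0. For a fixed squared exponential covariance on a cube of dimension $d\ge2$, with a positive Lipschitz design density, the critical Hölder smoothness is $(d-1)/2$. Above it the estimator is consistent at interior points. Below it the estimator can diverge at a point near which the response function vanishes. In the same model the $L^p$-error of a generic continuous function is unbounded for every $p>2$. Hyperpriors need not help. On a grid design with known error variance, Lenk's hierarchical geometric smoother and the adaptive prior of van der Vaart and van Zanten are each inconsistent at a point for some continuous function.

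*Keywords*: Equivalent kernel; Fourier series; Gaussian process; Lebesgue constant; Posterior consistency; Smoothing

## 1. Introduction

This paper studies the posterior distribution of the response function in the model

$$y_i=g(x_i)+\epsilon_i\qquad\text{for } x_i\in X\subset\mathbb R^d\text{ and } i=1,\dots,n. \tag{1}$$

Here $g$ is continuous, the errors are independent $N(0,\sigma^2)$ variables that are independent of the design, and $\sigma$ is known. The prior is the law of a zero-mean Gaussian process $f$, and $\hat g_n$ is the posterior mean. The question is whether $\hat g_n(x_0)\to g(x_0)$. Under regular designs, kernel regression has this property for every continuous $g$ (Devroye, 1978).

Lenk (1999) proposed the 'geometric smoother' on $[0,1]$:

$$f=\sum_{k=1}^{n-1}\theta_k\phi_k,\qquad \phi_k(x)=2^{1/2}\cos(\pi kx),\qquad \theta_k\sim N\{0,\tau^2\exp(-\gamma k)\}\ \text{independently}. \tag{2}$$

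Under Lipschitz and coefficient decay conditions on $g$, he showed that its mean integrated squared error can be $O\{\log(n)/n\}$ with $\tau$ and $\gamma$ held fixed. He described its implied kernel as a delta sequence, and he asked how such a global representation compares with local methods.

On the orthogonal design $x_i=(2i-1)/2n$, this smoother multiplies the $k$th empirical Fourier coefficient by $\{1+\sigma^2e^{\gamma k}/(n\tau^2)\}^{-1}$. These weights differ from the indicator of $k\le\gamma^{-1}\log(n\tau^2/\sigma^2)$ by a sequence of bounded $\ell^1$-norm. The implied kernel is therefore a Dirichlet kernel plus a bounded function. Thus the rapid decay that gives the fast rate also makes the estimator behave like a Fourier partial sum, and partial sums of continuous functions can diverge. This paper shows that the same defect is present in the smooth priors in common use, and that it worsens with the dimension.

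Much of the existing theory concerns quadratic loss, for which van der Vaart and van Zanten (2009, 2011) obtained contraction rates. For priors of finite smoothness, Silverman (1984) and Nychka (1995) showed that spline smoothers are local, and Yang *et al.* (2017) obtained uniform rates. For the squared exponential kernel, Dommel and Lakshmanan (2025) proved uniform convergence of ridge regression when $g$ has sufficiently many derivatives. Koepernik and Pfaff (2021) gave general conditions for the posterior variance to vanish. Hadji and Szabó (2021) and Karvonen and Oates (2026) showed that squared exponential posteriors can understate uncertainty. The failure found here is one of consistency itself, in the spirit of Diaconis and Freedman (1986).

Three papers are closest to this one. Sollich and Williams (2005) approximated the squared exponential smoother, for a uniform design on all of $\mathbb R^d$, by a sharp spherical frequency cut-off. Vazquez and Bect (2010) used the uniform boundedness principle to relate pointwise consistency of noiseless kriging to its Lebesgue constant, and left the boundedness of that constant open. Maran and Szepesvári (2026) bounded Lebesgue constants of ridge regression from above under conditions on the eigenfunctions, noting that stationarity does not ensure those conditions on a bounded domain.

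The bounded domain is the main obstacle, because the smoother is then not a Fourier multiplier. Two devices overcome it. One is a blow-up argument that uses only the behaviour of the prior under dilations. The other is an approximation of the squared exponential smoother on a cube by a cosine partial sum, whose frequency region turns out not to be a ball.

Several ideas are borrowed. Averaging over a symmetry group to show that projections have large norm is classical (Cheney (1966), chapter 6). Gaussian kernels were linked with polynomial approximation by Platte and Driscoll (2005), among others. The index $(d-1)/2$ is familiar from spherical Fourier summation (Alimov *et al.*, 1976), and the $L^p$-result adapts the construction of Fefferman (1971).

Section 2 treats fixed smoothing parameters, and Section 3 gives them hyperpriors. Section 4 discusses the limits of the results. The proofs are in the appendices.

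## 2. Conditional inference

The following assumptions hold throughout this section.

(a) $X$ is compact and convex with non-empty interior. The $x_i$ are a random sample from a density $q$ that is continuous and positive on $X$.

(b) The prior covariance is $R(x-x')=\int e^{i\omega\cdot(x-x')}\Psi(\omega)\,d\omega$. The spectral density $\Psi$ is non-zero, does not depend on $n$ and has finite moments of all orders.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $R$ on $\mathbb R^d$. Put $\lambda=\sigma^2/n$, and give $\mathcal H$ the inner product

$$\langle f_1,f_2\rangle_\lambda=\int_Xf_1f_2\,q+\lambda\langle f_1,f_2\rangle_{\mathcal H}.$$

The equivalent kernel $h_x\in\mathcal H$ is defined by $\langle h_x,f\rangle_\lambda=f(x)$, and the corresponding smoother is $S_ng(x)=\int_Xh_x\,g\,q$. The first result, whose proof is standard (compare Caponnetto and De Vito (2007)), removes the randomness from the problem.

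**Lemma 1.** Assume (a) and (b), and let $g\in C(X)$. Almost surely,

$$\sup_X|\hat g_n-S_ng|\to0,\qquad \sup_{x\in X}\operatorname{var}\{f(x)\mid Y\}\to0,\qquad \int_X(\hat g_n-g)^2\to0 .$$

Consequently, wherever $S_ng$ is unbounded, the posterior concentrates on increasingly wrong values along a subsequence. A property will be called *generic* if it holds on a countable intersection of dense open sets.

**Theorem 1.** Assume (a) and (b), and suppose that $\Psi$ is a non-increasing function of $|\omega|$. Let $x_0$ be any interior point of $X$. Then, for generic $g\in C(X)$,

$$\limsup_{n\to\infty}|\hat g_n(x_0)|=\infty\qquad\text{almost surely.}$$

For generic $g$ this holds simultaneously at all points of a dense $G_\delta$ subset of $X$.

Theorem 1 holds in every dimension. It covers the isotropic squared exponential and rational quadratic covariances, with any values of their parameters. The proof shows that, if the equivalent kernels were bounded in $L^1$, they would have a rescaled limit whose Fourier transform is both continuous and a non-zero multiple of an indicator function.

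Theorem 1 leaves open the possibility that only very rough functions are affected. The next two theorems concern the standard model

$$X=[-1,1]^d,\qquad R(x)=\tau^2\exp\Bigl(-\tfrac12\sum_{j=1}^db_jx_j^2\Bigr),\qquad \tau,b_1,\dots,b_d>0. \tag{3}$$

Let $C^s(X)$ be the Hölder space of order $s$, or the space of $s$ times continuously differentiable functions when $s$ is an integer.

**Theorem 2.** Assume (a) and model (3), with $d\ge2$ and $q$ Lipschitz. For every interior point $x_0$ and every $s\ge0$,

$$\sup_{\|g\|_{C^s}\le1}|S_ng(x_0)-g(x_0)|=(\log n)^{(d-1)/2-s+o(1)}. \tag{4}$$

(i) If $s>(d-1)/2$, then $\hat g_n(x_0)\to g(x_0)$ almost surely for every $g\in C^s(X)$.

(ii) If $s<(d-1)/2$, there is a $g\in C^s(X)$ that vanishes on a neighbourhood of $x_0$ and satisfies, almost surely,

$$\limsup_{n\to\infty}\,(\log n)^{-\rho}\,|\hat g_n(x_0)|=\infty\qquad\text{for all }0\le\rho<(d-1)/2-s.$$

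For example, with 10 uniformly distributed covariates there is a four times continuously differentiable function that is 0 near the centre of the cube and whose posterior mean is unbounded there. The divergence comes entirely from distant observations. So the smoother is not local, despite the rapid decay of the prior covariance.

The failure also appears in integrated losses.

**Theorem 3.** Assume (a) and model (3), with $d\ge2$. For generic $g\in C(X)$, almost surely,

$$\limsup_{n\to\infty}\int_X|\hat g_n-g|^p=\infty\qquad\text{for every }p>2.$$

With lemma 1, this shows that the estimator is $L^p$-consistent for all continuous functions if and only if $p\le2$.

## 3. Posterior inference

With a hyperprior the estimator is non-linear, and the uniform boundedness principle no longer applies. One might also hope that the posterior moves the frequency cut-off away from any harmful feature of $g$. This section shows that it need not.

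Let $X=[0,1]^d$, $\sigma=1$ and $n=M^d$. The design is the grid with co-ordinates $(2i-1)/2M$ for $i=1,\dots,M$, and $x_0$ is the centre of $X$.

**Theorem 4.** Consider either of the following priors, with any fixed values of the hyperprior parameters.

(i) The geometric smoother (2), with $d=1$ and the hyperpriors of Lenk (1999): $\tau^2$ is inverse gamma and, independently, $\gamma$ is exponential.

(ii) The prior of van der Vaart and van Zanten (2009), with $d\ge1$: given $a$ the covariance is $\exp(-a^2|x-x'|^2/2)$, and $a^d$ has a gamma distribution.

Then there are a continuous $g$ and a sequence of sample sizes along which, for every $T$,

$$\Pi\{f(x_0)>T\mid Y\}\to1\qquad\text{in probability.}$$

The function $g$ is a sum of pairs of terms. The first term of each pair is a small wave, which determines where the posterior puts the cut-off. The second is a narrow pulse with frequencies on both sides of the cut-off. The pulse has too little energy to move the cut-off, but removing its high frequencies leaves a tall spike.

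## 4. Discussion

Integrated squared error hides a real difference between these Bayesian smoothers and kernel regression. Under the conditions of theorem 1, the prior has full support in $C(X)$ and the posterior mean is $L^2$-consistent throughout that space. Nevertheless, pointwise posterior intervals can shrink while moving arbitrarily far from the truth.

The results have limits. The divergence in theorem 2 is logarithmic in $n$, and nothing is claimed about its size in a given data set. The value $s=(d-1)/2$ and boundary points are not covered. Theorem 4 concerns one constructed continuous function for each prior. It does not assert that the Hölder or $L^p$-failures persist under hyperpriors. Whether $\hat g_n$ converges at almost every point for every continuous $g$ is also not decided here.

## Appendix A: Proofs of lemma 1 and theorem 1

In the appendices $n$ is large, and $C$ and $c$ are positive constants that do not depend on $n$. The uniform boundedness principle is used in the following form: a sequence of bounded operators on a Banach space whose norms are unbounded is unbounded at a generic element.

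Put $\kappa_n(x)=h_x(x)=\|h_x\|_\lambda^2=\sup\{f(x)^2:\|f\|_\lambda\le1\}$. The definitions give, for $f\in\mathcal H$,

$$\langle S_ng,f\rangle_\lambda=\int_X gfq,\qquad\|S_ng\|_\lambda\le\|g\|_{L^2(q)},\qquad\|f-S_nf\|_\lambda\le\lambda^{1/2}\|f\|_{\mathcal H}. \tag{5}$$

### A.1. Proof of lemma 1

By (b), $\mathcal H$ embeds continuously in every Sobolev space $W^{r,2}(X)$. The interpolation inequality $\|f\|_\infty\le C\|f\|_{L^2}^{1-d/2r}\|f\|_{W^{r,2}}^{d/2r}$ on $X$, for $r>d/2$, gives $\sup_X\kappa_n\le C\lambda^{-d/2r}$. Since $r$ is arbitrary,

$$\sup_X\kappa_n\le n^{o(1)}. \tag{6}$$

Work in $(\mathcal H,\langle\cdot,\cdot\rangle_\lambda)$. Let $E_n$ and $z_n$ be the differences between $n^{-1}\sum h_{x_i}\otimes h_{x_i}$ and $n^{-1}\sum y_ih_{x_i}$ and their respective means. The posterior mean minimizes $n^{-1}\sum\{y_i-f(x_i)\}^2+\lambda\|f\|_{\mathcal H}^2$, so

$$(I+E_n)\hat g_n=S_ng+z_n.$$

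By (6), the Hilbert–Schmidt norm of $E_n$ and the norm of $z_n$ have fourth moments at most $n^{-2+o(1)}$. By the Borel–Cantelli lemma, both are eventually below $n^{-1/5}$. Then $\|\hat g_n-S_ng\|_\lambda\le Cn^{-1/5}$, and (6) gives the first assertion. The posterior variance at $x$ is $\lambda\langle h_x,(I+E_n)^{-1}h_x\rangle_\lambda\le2\lambda\kappa_n(x)$, which gives the second.

A signed measure on $X$ that annihilates $\mathcal H$ has an analytic Fourier transform that vanishes almost everywhere on $\{\Psi>0\}$, so the measure is 0. Hence $\mathcal H$ is dense in $C(X)$. By (5), $\|S_ng-g\|_{L^2(q)}\le2\|g-f\|_{L^2(q)}+\lambda^{1/2}\|f\|_{\mathcal H}$ for every $f\in\mathcal H$, and the third assertion follows. ∎

### A.2. Proof of theorem 1

Take $x_0=0$, and write $h=h_0$ and $\kappa_n=\kappa_n(0)$. The functional $g\mapsto S_ng(0)$ on $C(X)$ has norm $\int_X|h|q$. By lemma 1 and uniform boundedness, it suffices to derive a contradiction from the supposition that $\sup_n\int_X|h|<\infty$.

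*Step 1: the penalty is negligible along a subsequence.* Let $\eta_n=\lambda\|h\|_{\mathcal H}^2/\kappa_n\in[0,1]$. Using $h$ as a trial function for $\kappa_{2n}$ gives $\kappa_{2n}\ge\kappa_n/(1-\eta_n/2)$. If $\liminf\eta_n>0$, then $\kappa_n$ grows like a power of $n$ along $n=2^j$, contrary to (6). Restrict attention to a subsequence on which $\eta_n\to0$. Also $\kappa_n\to\infty$, because $\mathcal H$ is dense in $C(X)$.

*Step 2: rescaling.* Let $r_n=\kappa_n^{-1/d}$ and $X_n=X/r_n$. On $X_n$ put $H_n(x)=h(r_nx)/\kappa_n$ and $q_n(x)=q(r_nx)$, and let both vanish elsewhere. Then $H_n(0)=1$, and $H_n$ is bounded in both $L^1(\mathbb R^d)$ and $L^2(\mathbb R^d)$. Along a further subsequence, $H_n$ converges weakly in $L^2$ to some $H\in L^1\cap L^2$. Moreover,

$$\int H_nF_nq_n\to q(0)\int HF\qquad\text{whenever }F_n\to F\text{ in }L^2. \tag{7}$$

For $0<a\le1$ and orthogonal $O$, the covariance $R(aO\,\cdot)$ has spectral density $a^{-d}\Psi(\omega/a)\le a^{-d}\Psi(\omega)$. Hence $\|f(aO\cdot+u)\|_{\mathcal H}\le a^{-d/2}\|f\|_{\mathcal H}$ for all $u$. Apply the reproducing property of $h$ to $h(aO\cdot+r_nu)$ and divide by $\kappa_n$. Whenever $aOX_n+u\subset X_n$, this gives

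$$\Bigl|H_n(u)-\int H_n(x)H_n(aOx+u)q_n(x)\,dx\Bigr|\le a^{-d/2}\eta_n. \tag{8}$$

By convexity, (8) applies if $O=I$ and $u\in(1-a)X_n$. Taking $a=\frac12$ and using the Cauchy–Schwarz inequality shows that $|H_n|\le C$ on $X_n/2$.

*Step 3: $H\ne0$.* Since 0 is interior, there is an $a_0\in(0,1)$ such that (8) applies with $u=0$ for all $a\le a_0$ and all $O$. Let $U_n(x)$ be the mean of $H_n(aOx)$ when $a$ is uniform on $(a_0/2,a_0)$ and $O$ has the Haar distribution. For $x\neq0$, the vector $aOx$ has a density bounded by $C|x|^{-d}$. So $U_n(x)$ converges, by weak convergence, and $|U_n(x)|\le C\min(1,|x|^{-d})$. By dominated convergence, $U_n$ has a limit $U$ in $L^2$. Averaging (8) and using (7) gives $1=q(0)\int HU$.

*Step 4: $H=0$.* Let $\varrho(a,u)$ be continuous with compact support in $(0,1)\times\mathbb R^d$, and put

$$F_n(x)=\iint\varrho(a,u)H_n(ax+u)\,da\,du=\int H_n(y)\Bigl\{\int\varrho(a,y-ax)\,da\Bigr\}dy .$$

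The term in braces has compact support in $y$ and is bounded by $C/(1+|x|)$. Therefore $F_n$ converges pointwise to the same expression with $H$ in place of $H_n$, and $|F_n(x)|\le C/(1+|x|)$. Also $\|F_n\|_1\le C$, so $\int_{|x|>T}F_n^2\le C/T$. Hence the convergence holds in $L^2$.

Integrate the expression inside (8), with $O=I$, against $\varrho$, and use (7). Since $\varrho$ is arbitrary,

$$H(u)=q(0)\int H(x)H(ax+u)\,dx\qquad\text{for almost all }(a,u)\in(0,1)\times\mathbb R^d.$$

The right-hand side is continuous in $(a,u)$, so the identity extends to $a=1$. Taking Fourier transforms gives $\hat H=q(0)|\hat H|^2$. Thus $\hat H$ takes only the values 0 and $1/q(0)$. It is continuous and vanishes at infinity, because $H\in L^1$. So $H=0$, contradicting step 3.

For the last assertion, intersect the generic sets that belong to a countable dense set of interior points. The set $\{x:\sup_n|S_ng(x)|=\infty\}$ is then dense, and it is a $G_\delta$ because each $S_ng$ is continuous. Lemma 1 completes the proof. ∎

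## Appendix B: Proof of theorem 2

### B.1. A cosine representation

Let $\Gamma(x)=\exp(-\frac12\sum b_jx_j^2)$. The space $\mathcal H$ consists of the functions $f=\Gamma\sum_\alpha f_\alpha x^\alpha$ with

$$\|f\|_{\mathcal H}^2=\tau^{-2}\sum_\alpha f_\alpha^2\,\alpha!/b^\alpha<\infty$$

(Steinwart *et al.*, 2006). Identify a function $f$ on $X$ with $F(\vartheta)=(f/\Gamma)(\cos\vartheta_1,\dots,\cos\vartheta_d)$. This is a function on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ that is *even*, meaning even in each co-ordinate. The norms and the operator $S_n$ are carried over by this identification and extended to complex functions.

Let $Q=[0,\pi]^d$, and let $\|\cdot\|_2$ be the norm of $L^2(Q)$. Then $\int_Xf^2q=\int_QF^2w$, where $w=(\Gamma^2q)(\cos\vartheta)\prod\sin\vartheta_j$. Put $\varrho=\prod\sin^2\vartheta_j$. Since $\varrho\le Cw$, we have $\|\varrho F\|_2\le C\|F\|_\lambda$.

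For $\alpha\in\mathbb Z^d$ let $W_\alpha=\prod(4/b_j)^{|\alpha_j|}|\alpha_j|!$, and let $\hat F(\alpha)$ be the Fourier coefficient. Then

$$\Bigl\|\prod_j\cos(\alpha_j\vartheta_j)\Bigr\|_{\mathcal H}^2\le CW_\alpha,\qquad|\hat F(\alpha)|^2\le C\|F\|_{\mathcal H}^2/W_\alpha. \tag{9}$$

Both bounds factorize over co-ordinates, so to prove them take $d=\tau=1$ and $\alpha=k\ge0$. The coefficient of $x^{k-2j}$ in the $k$th Chebyshev polynomial is at most $2^{k-2j}\binom{k-j}{j}$ in modulus. Since $(k-j)!^2\le k!\,(k-2j)!$, the squared norm is at most $W_k\sum_j(b/4)^{2j}/j!^2$.

The coefficient of $e^{ik\vartheta}$ in $\cos^{k+2j}\vartheta$ is $2^{-k-2j}\binom{k+2j}{j}$. So the functional $F\mapsto\hat F(k)$ has squared norm

$$\sum_j\Bigl(\frac b4\Bigr)^{k+2j}\frac{(k+2j)!}{j!^2(k+j)!^2}\le\frac1{W_k}\sum_j\frac{(b/2)^{2j}}{j!^2},$$

because $k!\,(k+2j)!/(k+j)!^2\le\binom{2j}j\le4^j$. This proves (9).

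Define the even convex function

$$\ell(\xi)=\sum_j|\xi_j|\log(1+c_j|\xi_j|),\qquad c_j=4/(eb_j).$$

By Stirling's formula, $ce^{\ell(\alpha)}\le W_\alpha\le C(1+|\alpha|)^{d/2}e^{\ell(\alpha)}$. Define $t$, $m$ and the frequency regions by

$$t=\log(1/\lambda)=dm\log m,\qquad\Omega=\{\xi:\ell(\xi)\le t\},\qquad\Omega_\pm=(1\pm J/m)\,\Omega,$$

where $J$ is a large constant. Then $m=(\log n)^{1+o(1)}$, and $\Omega$ lies between the centred balls of radii $m/2$ and $Cm$. The shell $\Omega_+\setminus\Omega_-$ contains $O(m^{d-1})$ lattice points, since the unit cubes around them lie between the dilates $(1\pm C/m)\Omega$.

**Lemma 2.** If $J$ is sufficiently large, the following hold.

(i) If $F$ is even with spectrum in $\Omega_-+[-2,2]^d$, then $\lambda^{1/2}\|F\|_{\mathcal H}\le m^{-1}\|F\|_2$.

(ii) For all $F\in\mathcal H$, $\sum_{\alpha\notin\Omega_+}|\widehat{\varrho F}(\alpha)|\le m^{-1}\|F\|_\lambda$.

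*Proof.* In (i) the spectrum lies in $(1-J/2m)\Omega$, where convexity gives $\ell\le t-\frac12Jd\log m$. Apply the triangle inequality to the $O(m^d)$ terms of $F$, and use (9).

In (ii), $\widehat{\varrho F}(\alpha)$ is a fixed linear combination of coefficients $\hat F(\alpha')$ with $\alpha'-\alpha\in[-2,2]^d$. These $\alpha'$ lie outside $(1+J/2m)\Omega$, so $\ell(\alpha')\ge t+\frac12Jd\log m$. By (9), $|\hat F(\alpha')|\le C\|F\|_\lambda e^{\{t-\ell(\alpha')\}/2}$. For the $O(m^d)$ indices with $\ell\le4t$, the exponential is at most $m^{-Jd/4}$. For the others it is at most $e^{-t/2}e^{-\ell/4}$, whose sum is $O(e^{-t/2})$. ∎

### B.2. The equivalent kernel

Let $\vartheta_0$, interior to $Q$, correspond to $x_0$. Let $H$ represent $F\mapsto F(\vartheta_0)$ in $\langle\cdot,\cdot\rangle_\lambda$, so that $S_nG(\vartheta_0)=\int_QGHw$. Define the Dirichlet kernel $\mathcal D(z)=(2\pi)^{-d}\sum_{\alpha\in\Omega}e^{i\alpha\cdot z}$.

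Each line parallel to an axis meets $\Omega$ in an interval. Hence $(e^{iz_j}-1)\mathcal D$ has only $O(m^{d-1})$ non-zero coefficients. With $|z|$ denoting distance from 0 on the torus, Parseval's identity gives

$$\int_{\mathbb T^d}|z|^2\mathcal D(z)^2\,dz\le Cm^{d-1}. \tag{10}$$

**Lemma 3.** $\|wH-\mathcal D(\cdot-\vartheta_0)\|_2\le Cm^{(d-1)/2}$.

*Proof.* Write $\approx$ for equality up to $O(m^{(d-1)/2})$, either between numbers or in $L^2(Q)$. Let $\mathcal D_-$ be the Dirichlet kernel of $\Omega_-$, and let $D(\vartheta)=\sum_\varsigma\mathcal D_-(\vartheta-\varsigma\vartheta_0)$, summed over the $2^d$ changes of sign $\varsigma$. Then $D$ is even, and

$$\int_QDV=\sum_{\alpha\in\Omega_-}\hat V(\alpha)e^{i\alpha\cdot\vartheta_0}\qquad\text{for even }V.$$

The reflected points $\varsigma\vartheta_0\ne\vartheta_0$ are at a positive distance from $Q$. So the lattice point count and (10) give $D\approx\mathcal D(\cdot-\vartheta_0)$. They also give $uD\approx u(\vartheta_0)D$ for every fixed Lipschitz function $u$.

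Put $H_1=\varrho D/\{\varrho(\vartheta_0)w(\vartheta_0)\}$, and let $\|F\|_\lambda\le1$. By lemma 2(i), $\lambda|\langle H_1,F\rangle_{\mathcal H}|\le Cm^{d/2-1}$. Since $w$ is Lipschitz and $\|\varrho F\|_2\le C$,

$$\varrho(\vartheta_0)\langle H_1,F\rangle_\lambda\approx\int_QD\varrho F=\varrho(\vartheta_0)F(\vartheta_0)-\sum_{\alpha\notin\Omega_-}\widehat{\varrho F}(\alpha)e^{i\alpha\cdot\vartheta_0}.$$

The part of the last sum over $\Omega_+\setminus\Omega_-$ is $O(m^{(d-1)/2})$ by the Cauchy–Schwarz inequality. The rest is at most $1/m$ by lemma 2(ii). Taking the supremum over $F$ gives $\|H_1-H\|_\lambda\le Cm^{(d-1)/2}$. Therefore $wH\approx wH_1\approx D$. ∎

### B.3. Upper bound

By (10) and the Cauchy–Schwarz inequality, each dyadic shell $2^{-j-1}<|z|\le2^{-j}$ contributes at most $C2^{j(1-d/2)}m^{(d-1)/2}$ to $\int|\mathcal D|$. The ball $|z|\le1/m$ contributes $O(1)$. Since $d\ge2$, lemma 3 gives

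$$\int_Q|wH|\le Cm^{(d-1)/2}\log m.$$

If $\|g\|_{C^s}\le1$, the corresponding $G$ is bounded in $C^s(\mathbb T^d)$. Jackson's theorem provides an even trigonometric polynomial $F$ with spectrum in $\Omega/2$ and $\|G-F\|_\infty\le Cm^{-s}$. By (9), $\lambda^{1/2}\|F\|_{\mathcal H}\le m^C\lambda^{1/4}$. So (5) and (6) give $|S_nF(\vartheta_0)-F(\vartheta_0)|\le\lambda^{1/5}$. Hence

$$|S_ng(x_0)-g(x_0)|\le Cm^{(d-1)/2-s}\log m .$$

This is the upper bound in (4). With lemma 1 it proves part (i).

### B.4. Lower bound

Write $\xi=(\xi',\xi_d)$, $\mathbf 1=(1,\dots,1)\in\mathbb R^{d-1}$ and $\delta=1/\log m$. For $\eta$ with positive co-ordinates, $m\eta\in\partial\Omega$ if and only if

$$\sum_j\eta_j+\delta\sum_j\eta_j\log(c_j\eta_j+1/m)=d.$$

By the implicit function theorem, for $\eta'$ in a small fixed ball around $\mathbf 1$ the upper boundary of $\Omega$ is the graph $\xi_d=\varphi(\xi')$, where

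$$\varphi(m\eta')=m\{d-\mathbf 1\cdot\eta'-\delta\,\Phi_m(\eta')\}. \tag{11}$$

Here $\Phi_m$ converges with all its derivatives to $\Phi(\eta')=\sum_{j\le d}\eta_j\log(c_j\eta_j)$, in which $\eta_d=d-\mathbf 1\cdot\eta'$. The Hessian of $\Phi$ is $\operatorname{diag}(1/\eta_j)+\mathbf 1\mathbf 1^{\mathrm T}/\eta_d$, which is positive definite. Thus $\Omega/m$ tends to a polytope, but its faces retain curvature of order $\delta$.

Let $\chi$ be a smooth probability density supported in that ball, and let $\beta$ be one supported in $(1,2)$. For a fixed $r\in(0,\frac12)$ define, on $\mathbb T^d$,

$$V(z)=\beta(z_d/r)\,m^{1-d}\sum_{\alpha'\in\mathbb Z^{d-1}}\chi(\alpha'/m)\exp\{i\alpha'\cdot z'+i\varphi(\alpha')z_d\},\qquad|z_d|\le\pi .$$

*The function is small.* By Parseval's identity in $z'$,

$$\int_{\mathbb T^d}|V|^2\le Crm^{1-d}, \tag{12}$$

with $C$ independent of $r$. By Poisson summation and (11), $V(z)$ equals $\beta(z_d/r)e^{imdz_d}$ times

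$$\sum_{k\in\mathbb Z^{d-1}}\int\chi(\eta')\exp\bigl[im\{(z'+2\pi k-z_d\mathbf 1)\cdot\eta'-\delta z_d\Phi_m(\eta')\}\bigr]\,d\eta'.$$

The stationary phase estimate for a phase with positive definite Hessian bounds each integral by $C(m\delta z_d)^{-(d-1)/2}$, uniformly in the linear part of the phase (Stein (1993), chapter VIII). For $|k|\ge C$, integration by parts gives the bound $C(m|k|)^{-d}$. Each derivative in $z$ produces expressions of the same form, multiplied by at most $C_rm$. Interpolating between integer orders gives

$$\|V\|_{C^s}\le C_r\,m^s(m\delta)^{-(d-1)/2}. \tag{13}$$

*Its partial sum is not small.* Write $\varphi=\varphi(\alpha')$ and $\nu=\lfloor\varphi\rfloor+\frac12$. Integrating first over $z'$,

$$\operatorname{Im}\int_{\mathbb T^d}\mathcal DV=m^{1-d}\sum_{\alpha'}\chi(\alpha'/m)\int\beta(z/r)\,\frac{\cos\{(\varphi-\nu)z\}-\cos\{(\varphi+\nu)z\}}{4\pi\sin(z/2)}\,dz.$$

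The second cosine contributes $o(1)$, by the Riemann–Lebesgue lemma. Since $|\varphi-\nu|\le\frac12$, the first contributes at least a constant $c_0>0$ that is independent of $r$.

Let $\psi$ be a fixed smooth function, supported in the interior of $Q$ and equal to 1 near $\vartheta_0$. Put $G(\vartheta)=\psi(\vartheta)\operatorname{Im}V(\vartheta-\vartheta_0)$ on $Q$. Lemma 3, (10) and (12) give

$$S_nG(\vartheta_0)\ge c_0-Cr^{1/2}-o(1),$$

with $C$ independent of $r$. Fix $r$ so small that $Cr^{1/2}<c_0/2$.

The corresponding function $g$ vanishes on a neighbourhood $N_0$ of $x_0$ that does not depend on $n$. Its $C^s$-norm obeys the bound in (13), because the change of variables is smooth on the support of $\psi$. So, on the Banach space $\{g\in C^s(X):g=0\text{ on }N_0\}$, the functional $g\mapsto S_ng(x_0)$ has norm at least $cm^{-s}(m\delta)^{(d-1)/2}$. This completes the proof of (4).

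For part (ii), apply uniform boundedness to $(\log n)^{-\rho}S_ng(x_0)$ for a sequence of values of $\rho$ increasing to $(d-1)/2-s$. Intersect the generic sets and use lemma 1. ∎

## Appendix C: Proof of theorem 3

The notation is that of Appendix B. Lemma 2 and equation (11) did not use the Lipschitz condition on $q$.

### C.1. The smoother acts locally as a half-space projection

Fix a closed cube $Q_0$ in the interior of $Q$, and define the linear map $Lz=m^{1/2}(z'-z_d\mathbf 1,\ \delta z_d)$. Then $|Lz|\ge cm^{1/2}\delta|z|$. For $\eta'$ near $\mathbf 1$, let $\xi=(m\eta',\varphi(m\eta'))$, and let $\mathbf e$ be the unit vector along $(\nabla\Phi(\eta'),1)$. These vectors fill an open set $\mathcal E$ of directions, because the Hessian of $\Phi$ is non-singular.

For $\psi\in L^2(\mathbb R^d)$ and $\vartheta_1\in Q_0$, define

$$\psi^\sharp(\vartheta)=\exp\{i\xi\cdot(\vartheta-\vartheta_1)\}\,\psi\{L(\vartheta-\vartheta_1)\}.$$

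Let $P_{\mathbf e}$ be the projection onto the frequencies $v$ with $\mathbf e\cdot v<0$. The claim is that, for fixed $\psi$ and $\eta'$, and uniformly in $\vartheta_1$,

$$\int_Q|S_n\psi^\sharp-(P_{\mathbf e}\psi)^\sharp|^2w=o(1/\det L). \tag{14}$$

Both $S_n$ and $P_{\mathbf e}$ are contractions. By linearity and density it is therefore enough to treat $\hat\psi$ that is smooth and compactly supported in one of the two open half-spaces.

Let $V$ be the sum of all the $2\pi\mathbb Z^d$-translates and co-ordinate reflections of $\psi^\sharp$. On $Q$ it differs from $\psi^\sharp$ by less than any power of $1/m$. Up to reflections, its spectrum consists of points $\xi+L^{\mathrm T}v$ with $v\in\operatorname{supp}\hat\psi$. By (11), the height of such a point above the graph of $\varphi$ is

$$m^{1/2}\delta\,\{v_d+\nabla\Phi(\eta')\cdot v'+o(1)\}.$$

This tends to $-\infty$ or $+\infty$ according to the half-space. So the spectrum lies inside $\Omega_-$ in the first case and outside $\Omega_+$ in the second.

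In the first case, $\|S_nV-V\|_\lambda\le m^{-1}\|V\|_2$ by (5) and lemma 2(i). In the second, put $c_1=w(\vartheta_1)/\varrho(\vartheta_1)$. For $\|F\|_\lambda\le1$,

$$\Bigl|\int_QVFw\Bigr|\le c_1\Bigl|\int_QV\varrho F\Bigr|+\|V(w-c_1\varrho)w^{-1/2}\|_2 .$$

The first term is $O(m^{-1}\|V\|_2)$ by lemma 2(ii). The second is $o(\|V\|_2)$, because $(w-c_1\varrho)w^{-1/2}$ is bounded and tends to 0 at $\vartheta_1$, where $V$ concentrates. By (5), $\|S_nV\|_\lambda=o(\|V\|_2)$. This proves (14).

### C.2. The Besicovitch construction

The following fact is used (Stein (1993), chapter X, section 1). For every $\zeta>0$ there are finitely many disjoint planar rectangles of length 1 and total area 1, all in a fixed disc, such that moving each by two units along its length gives a union of area less than $\zeta$.

Keep a fixed fraction of these rectangles whose directions lie in a short arc. Rotate them so that their directions belong to $\mathcal E$, and take products with an orthogonal unit cube of dimension $d-2$. This gives disjoint boxes $B_j$ with directions $\mathbf e_j\in\mathcal E$, and translates $B_j'=B_j\pm2\mathbf e_j$, such that

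$$\sum_j|B_j|\ge c,\qquad\Bigl|\bigcup_jB'_j\Bigr|\le\zeta.$$

All of them lie in a ball $B$, and neither $B$ nor $c$ depends on $\zeta$. The Hilbert transform of the indicator of $[0,1]$ is $\pi^{-1}\log|u/(u-1)|$. Hence $|P_{\mathbf e_j}1_{B_j}|\ge(2\pi)^{-1}\log\frac32$ on $B_j'$.

The diameter of $L^{-1}B$ tends to 0. So there are points $\vartheta_k$, whose number is of order $\det L$, for which the sets $\vartheta_k+L^{-1}B$ are disjoint subsets of $Q_0$. Let $G_{jk}=(1_{B_j})^\sharp$, formed with direction $\mathbf e_j$ and centre $\vartheta_k$, and let $G=\sum\pm G_{jk}$ with independent random signs. The supports are disjoint, so $|G|\le1$.

The set $A=\bigcup_{j,k}(\vartheta_k+L^{-1}B'_j)$ has volume at most $C\zeta$. By (14), for large $n$,

$$E\int_A|S_nG|^2=\sum_{j,k}\int_A|S_nG_{jk}|^2\ge c .$$

For some choice of signs, Hölder's inequality then gives $\|S_nG\|_{L^p(Q_0)}\ge c\,\zeta^{1/p-1/2}$.

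The real or imaginary part of $G$ satisfies a bound of the same form. It may be replaced by a continuous function bounded by 1, since for fixed $n$ the map $S_n:L^2(q)\to C(X)$ is continuous. As $\zeta$ is arbitrary, the norm of $S_n:C(X)\to L^p(X)$ tends to infinity for every $p>2$. Apply uniform boundedness for $p=2+1/j$, $j=1,2,\dots$, and then lemma 1. ∎

## Appendix D: Proof of theorem 4

Let $\mathcal G$ be the linear span of the $\phi_k$ in case (i). In case (ii), let it be the space of smooth functions with compact support in the interior of $X$. It suffices to prove the following.

*Claim.* Given $g_0\in\mathcal G$, $\zeta>0$ and $T$, there are arbitrarily large $n$, and corresponding $g\in\mathcal G$, such that $\|g-g_0\|_\infty\le\zeta$ and $E_g\Pi\{f(x_0)\le T\mid Y\}\le\zeta$.

Indeed, apply the claim repeatedly, using $T=j$ and $\zeta=2^{-j}/n_{j-1}$ at stage $j$, where $n_0=1$ and $n_j>n_{j-1}$ is the sample size chosen at that stage. The functions converge uniformly. Their limit is within $2^{-j}/n_j$ of the $j$th function, so the two laws of the $n_j$ observations are within $2^{-j}$ in total variation. The theorem follows.

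*The pulse.* Consider functions $U$ on $\mathbb R^d$ whose Fourier transform is smooth, has compact support, and vanishes near the origin and near the unit sphere. Let $U_-$ be the part of $U$ with frequencies in the unit ball. The functional $U\mapsto U_-(0)$ is unbounded in the supremum norm. Otherwise the Hahn–Banach and Riesz theorems would give a finite measure whose Fourier transform jumps across the sphere.

Hence we may fix a real $U$, symmetric about 0, with

$$\|U\|_\infty\le\zeta/3,\qquad U_-(0)>T+|g_0(x_0)|+\zeta.$$

Fix also $\delta\in(0,\frac14)$ such that $\hat U(\xi)=0$ for $\bigl||\xi|-1\bigr|\le2\delta$. Below, $\Lambda$ denotes minus twice the logarithm of the ratio of the marginal density of the data, given the hyperparameters, to their true density.

### D.1. The geometric smoother

Let $N=\lfloor n^{2/3}\rfloor$, and put

$$g=g_0+\tfrac13\zeta\phi_N+u,\qquad u(x)=\sum_{j\in\mathbb Z}U\{2\pi N(x-\tfrac12-j)\}.$$

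By Poisson summation, $u\in\mathcal G$ has degree $O(N)$ and coefficients $O(1/N)$. Also $\|g-g_0\|_\infty\le\zeta$ for large $n$.

Let $g_k$ be the cosine coefficients of $g$. The empirical coefficients are $g_k+n^{-1/2}Z_k$, with independent standard normal $Z_k$. Put $v_k=n\tau^2e^{-\gamma k}$ and $w_k=v_k/(1+v_k)$, and reparameterize by $n\tau^2=n^\alpha$ and $\gamma N=\beta\log n$. Then

$$\Lambda=\sum_{k<n}\bigl\{\log(1+v_k)-w_kZ_k^2+(1-w_k)(ng_k^2+2n^{1/2}g_kZ_k)\bigr\}.$$

By Kolmogorov's inequality, with probability tending to 1 we have $\sum_{k\le j}Z_k^2\le j+N$ for all $j<n$. Since $w_k$ decreases, summation by parts then gives $\sum w_kZ_k^2\le\sum w_k+N$. Use $2n^{1/2}|g_kZ_k|\le\frac12ng_k^2+2Z_k^2$ for $k\le CN$, and $\log(1+v)-v/(1+v)\ge(\log v-1)_+$. For all hyperparameter values, this gives

$$\sum_{k\le5N}(\log v_k)_++\frac{cn}{1+v_N}-CN\;\le\;\Lambda\;\le\;\sum_k\log(1+v_k)+\frac32\sum_k\frac{ng_k^2}{1+v_k}+CN. \tag{15}$$

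If $(\alpha,\beta)$ is within $1/\log n$ of $(\frac23,\frac13)$, the first sum on the right is at most $\{\frac23+o(1)\}N\log n$, and the second is $O(N)$. This region has prior probability $\exp\{-O(n^{1/3})\}$.

Conversely, suppose that $\Lambda\le N\log n$. The term $cn/(1+v_N)$ in (15) forces $\alpha-\beta\ge\frac13-o(1)$. Comparing the first sum with an integral then gives

$$\Lambda/(N\log n)\ge\{1-o(1)\}\,I(\alpha,\beta)-o(1),\qquad I(\alpha,\beta)=\int_0^5(\alpha-\beta x)_+\,dx\ge\alpha/2 .$$

On $\{\beta\ge0,\ \alpha-\beta\ge\frac13\}$, the function $I$ has its unique minimum $\frac23$ at $(\frac23,\frac13)$. Indeed, if $\alpha\le5\beta$ then $I=\alpha^2/2\beta\ge2(\alpha-\beta)$, with equality only for $\alpha=2\beta$. Otherwise $I\ge5\alpha/2\ge\frac56$.

By compactness, $\Lambda\ge(\frac23+c)N\log n$ outside any fixed neighbourhood of $(\frac23,\frac13)$. So the posterior probability of that neighbourhood tends to 1.

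Uniformly on a small enough neighbourhood, $w_k\to1$ for $k\le2N(1-2\delta)$ and $w_k\to0$ for $k\ge2N(1+2\delta)$. A Riemann sum for the pulse therefore gives

$$\sum_k w_kg_k\phi_k(x_0)\ge g_0(x_0)-\zeta+U_-(0)-o(1),$$

which eventually exceeds $T$ by a fixed amount.

Let $\Sigma_j=\sum_{k\le j}Z_k\phi_k(x_0)$. By summation by parts, the noise in the conditional posterior mean is at most

$$n^{-1/2}\Bigl(\max_{j\le3N}|\Sigma_j|+w_{3N}\max_{j<n}|\Sigma_j|\Bigr)=o_P(1).$$

The conditional posterior variance is at most $2n^{-1}\sum w_k=o(1)$. This proves the claim in case (i).

### D.2. The rescaled squared exponential prior

Take $M$ odd, so that $x_0$ is a design point. Put

$$a_*=M^{2/3},\qquad\omega=a_*(\tfrac23\log n)^{1/2},\qquad N=\omega^d,\qquad\bar a=(N\log^2n)^{1/d},\qquad b=a/a_*.$$

Let $\psi\in\mathcal G$ take values in $[0,1]$ and equal 1 near $x_0$. Let $\mathbf e$ be the first co-ordinate vector, and define

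$$g=g_0+z+u,\qquad z(x)=n^{-1/24}\psi(x)\cos(\omega\,\mathbf e\cdot x/2),\qquad u(x)=\psi(x)\,U\{\omega(x-x_0)\}.$$

Then $\|g-g_0\|_\infty\le\zeta$ for large $n$. Functions are identified with their vectors of values on the design, so that $|z|^2\asymp n^{11/12}$ and $|u|^2=O(n/N)$. 'Negligible' means smaller than every power of $1/n$. The Fourier transforms of $g_0$ and $z$ are negligible beyond distance $a_*^{1/2}$ from 0 and from $\pm\omega\mathbf e/2$ respectively.

The prior covariance matrix $K_a$ is the restriction to $X$ of a convolution $\mathcal K_a$ on the infinite grid. For $\xi$ in the cell $[-\pi M,\pi M]^d$ and $a\le\bar a$, the symbol of $\mathcal K_a$ is

$$v_a(\xi)=\frac{(2\pi)^{d/2}n}{a^d}\sum_{k\in\mathbb Z^d}\exp\Bigl(-\frac{|\xi+2\pi Mk|^2}{2a^2}\Bigr)\asymp b^{-d}\,n^{\{1-|\xi|^2/(b\omega)^2\}/3}. \tag{16}$$

Its mean over the cell is 1. With $R_a=(I+K_a)^{-1}$ and $W_a=I-R_a$,

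$$\Lambda=\log\det(I+K_a)-\epsilon^{\mathrm T}W_a\epsilon+g^{\mathrm T}R_ag+2g^{\mathrm T}R_a\epsilon .$$

*Step 1: $a_*\le a\le\bar a$.* Jensen's inequality, applied in an eigenbasis of $K_a$, gives

$$\log\det(I+K_a)\ge(2\pi)^{-d}\int_{\rm cell}\log(1+v_a).$$

For an upper bound, embed the design in a periodic grid with $M'=M+\lceil M/\log n\rceil$ points on each side. Up to a negligible error, $K_a$ is a principal submatrix of the circulant matrix with eigenvalues $v_a(2\pi kM/M')$. Eigenvalue interlacing and (16) now give, uniformly,

$$\log\det(I+K_a)=\{c_d+o(1)\}\,b^dN\log n,\qquad\operatorname{tr}W_a=O(b^dN),$$

where $c_d=\frac13(2\pi)^{-d}\int(1-|\xi|^2)_+\,d\xi$.

The inverse of a restriction of a positive definite operator is at most the restriction of its inverse. So $g^{\mathrm T}R_ag\le\langle g,(I+\mathcal K_a)^{-1}g\rangle$. By (16), $v_a\ge cb^{-d}n^{1/3}$ at the frequencies of $g_0$, and $v_a\ge cb^{-d}n^{1/4}$ at those of $z$. Hence $g^{\mathrm T}R_ag=O(b^dN)$.

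Next, $\|R_a-R_{a'}\|\le Cn|a-a'|$. Gaussian tail bounds on a grid of mesh $n^{-3}$ therefore show that, with probability tending to 1 and for all $a\le\bar a$,

$$\epsilon^{\mathrm T}W_a\epsilon\le2\operatorname{tr}W_a+\log^2n,\qquad|g^{\mathrm T}R_a\epsilon|\le\{1+(g^{\mathrm T}R_ag)^{1/2}\}\log n,$$

$$|(W_a\epsilon)(x_0)|\le W_a(x_0,x_0)^{1/2}\log n+o(1). \tag{17}$$

Thus $\Lambda=\{c_d+o(1)\}b^dN\log n$ uniformly on $[a_*,\bar a]$. The prior probability of $1\le b\le1+\delta/2$ is $\exp\{-O(N)\}$. Hence

$$\int e^{-\Lambda/2}\,d\Pi(a)\ge\exp(-CN\log n), \tag{18}$$

and the posterior probability of $(1+\delta)a_*\le a\le\bar a$ tends to 0.

*Step 2: small and large $a$.* Let $a\le(1-\delta)a_*$. At the frequencies of $z$, each term of (16) increases with $a$ on $(0,a_*]$, so there $v_a\le n^{1/4-c}$. Hence $z^{\mathrm T}(I+K_a)z\le Cn^{1/4-c}|z|^2$.

The event $A=\{z^{\mathrm T}Y\ge|z|^2/2\}$ therefore has marginal probability at most $\exp(-cn^{2/3+c})$ given any such $a$. Its true probability tends to 1, because $z^{\mathrm T}g_0$ is negligible, $|u|=o(|z|)$ and $z^{\mathrm T}\epsilon=O_P(|z|)$. Also $\Pi(a>\bar a)\le\exp(-cN\log^2n)$. By Fubini's theorem,

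$$E_g\Bigl\{1_A\int_{a\notin[(1-\delta)a_*,\,\bar a]}e^{-\Lambda/2}\,d\Pi(a)\Bigr\}\le\exp(-cN\log^2n).$$

Markov's inequality, (18) and step 1 give $\Pi(|b-1|\le\delta\mid Y)\to1$ in probability.

*Step 3: $|b-1|\le\delta$.* Differentiating the series in (16) shows that the derivatives of $(1+v_a)^{-1}$ of order $j$ are $O\{(\log n/a_*)^j\}$. So the part of $(I+\mathcal K_a)^{-1}1_{\{x_0\}}$ outside $X$ is negligible in $\ell^2$. Since $\|\mathcal K_a\|\le n$ and $\|R_a\|\le1$, its part inside $X$ differs negligibly from $R_a1_{\{x_0\}}$.

It follows that $W_a(x_0,x_0)=O(N/n)$, which is the conditional posterior variance at $x_0$. With $\mathcal F g$ denoting the Fourier transform of $g$, it also follows that

$$(W_ag)(x_0)=(2\pi)^{-d}\int_{\mathbb R^d}\frac{v_a(\xi)}{1+v_a(\xi)}\,\mathcal Fg(\xi)\,e^{i\xi\cdot x_0}\,d\xi+o(1).$$

By (16), the multiplier tends uniformly to 1 on $|\xi|\le(1-2\delta)\omega$ and to 0 on $(1+2\delta)\omega\le|\xi|\le C\omega$. The term $z$ contributes $O(n^{-1/24})$, and $u-U\{\omega(\cdot-x_0)\}$ tends to 0 in the Schwartz space. Therefore $(W_ag)(x_0)\to g_0(x_0)+U_-(0)>T$, uniformly in these $a$. By (17), the conditional posterior mean $(W_aY)(x_0)$ has the same limit. This proves the claim in case (ii). ∎
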